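# The Last Iterate of Distributionally Robust Federated Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally Robust Federated Averaging (DRFA) is analyzed through its averaged iterates and a vanishing step size, but it is run with a fixed step size $\eta$ and $\tau$ local steps. Client drift then moves the model by order $\eta\tau$. The worst-client loss is nonsmooth, so FedAvg can lose order $\eta\tau$ even when it is given the optimal mixture weights. We show that the dual update of DRFA cancels this first-order loss. For $N$ smooth strongly convex clients, exact local gradients and a small dual step, the last iterate has excess worst-client loss $O(\sqrt{N\log N}\,\eta^2\tau^2)$, with no drift correction and no regularizer. We prove a lower bound of $\Omega(\sqrt N\,\eta^2\tau^2)$ for $N\le(\eta\tau)^{-2}$, whereas the averaged iterate pays no factor of $N$. The upper bound holds although the iterates need not converge: two local steps already let the weights cycle forever. Finally, we show that the strength of quadratic regularization needed to guarantee convergence is $\Theta(N\eta^2\tau^2)$.

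## 1 Introduction

In federated learning, $N$ clients with losses $f_1,\dots,f_N$ train one model through a server. To protect clients whose data are atypical, Mohri et al. [1] proposed the agnostic objective

$$\min_{w}\ \Phi(w),\qquad \Phi(w):=\max_{\lambda\in\Lambda}F(w,\lambda)=\max_i f_i(w),\qquad F(w,\lambda):=\sum_{i=1}^N\lambda_if_i(w),\tag{1}$$

where $\Lambda$ is the probability simplex. We write $\Phi^*$ for the optimal value. The DRFA algorithm of Deng, Kamani and Mahdavi [2] solves (1) with infrequent communication. In each round, clients take $\tau$ gradient steps of size $\eta$ and the server averages their models according to $\lambda$. The server then moves $\lambda$ toward the clients whose loss is large at a snapshot of the averaged model.

Algorithm 1 of [2] offers two outputs, the average of all iterates and the last iterate. Its analysis does not cover the second, and it lets $\eta$ vanish with the horizon. The experiments in [2], however, use a constant $\eta$.

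There is a reason to distrust the last iterate at constant $\eta$. Take $f_1(w)=w^2/2+w$ and $f_2(w)=w^2-w$. The solution of (1) is $w=0$, with weights $(1/2,1/2)$. FedAvg with these optimal weights and $\tau=2$ converges to $-\eta/(6-5\eta)$, where $\Phi-\Phi^*\ge\eta/6$. A smooth objective would lose only the square of the displacement, but $\Phi$ has a kink at its minimizer. On the other hand, DRFA observes true losses and can react to the drift. This raises the question: *How much of the damage caused by client drift does the dual update repair in the model that DRFA actually ends with?*

**Contributions.** Let $L$ be the smoothness constant, $\kappa$ the condition number and $\Gamma$ the gradient dissimilarity of [2].

- We prove that, for a small dual step, every sufficiently late iterate satisfies $\Phi-\Phi^*=O(\sqrt{N\log N}\,\kappa L\eta^2\tau^2\Gamma)$. The dual update thus removes the first-order effect of drift. We know of no earlier last-iterate guarantee for unregularized DRFA.
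- We prove a lower bound $\Omega(\sqrt N\,L\eta^2\tau^2\Gamma)$, valid up to $N$ of order $(L\eta\tau)^{-2}$, for nearly isotropic losses and uniform initial weights. For bounded $\kappa$ this determines the bias up to $\sqrt{\log N}$. It also separates the last iterate from the averaged one by a factor $\sqrt N$.
- We show that for every $\tau\ge2$ the weights can follow any polynomial differential equation. In particular, the upper bound cannot be proved by analyzing a limit point.
- For DRFA-Prox with a quadratic regularizer and bounded $\kappa$, we find the threshold for guaranteed convergence up to a constant factor.

## 2 Related Work

**Robust federated learning.** The convex guarantees in [1, 2], and those of the later variants [3, 4], concern averaged iterates. Nonconvex guarantees [2, 5, 6] concern a randomly chosen iterate. Deng et al. do bound the last iterate of their variant DRFA-GA, but with a strongly concave regularizer of fixed strength and a vanishing $\eta$. SCAFF-PD [7] removes drift with control variates, and so changes the algorithm. We study what the uncorrected algorithm achieves.

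**Bias of local methods.** The fixed points of FedAvg with constant weights are studied in [8, 9, 10]. The last of these also cancels the first-order bias by Richardson–Romberg extrapolation. Sun and Wei [11] show that Local SGDA with a constant step has incorrect fixed points. In our setting a fixed-point analysis is insufficient, because the trajectory may never approach one.

**Last iterates and game dynamics.** The speed of a monotone flow is nonincreasing [12], and discrete versions of this fact give last-iterate rates in monotone games [13]. Our energy starts from this idea, although our field is not monotone. We also use the suffix-averaging argument of Shamir and Zhang [14], the usual two-timescale reduction [15], and the view of an approximate inner minimizer as an inexact dual oracle [16]. Andrade et al. [17] showed that replicator dynamics in general matrix games can approximate arbitrary dynamical systems. Proposition 1 is in that spirit, but the underlying game here is zero-sum and convex–concave, and the complexity comes from the local steps.

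## 3 DRFA with a Fixed Local Step Size

Put $\alpha=\eta\tau$ and $\beta=\gamma\tau$, where $\gamma$ is the dual learning rate. Let $T_i^k=(I-\eta\nabla f_i)^k$ denote $k$ local steps of client $i$, and let $T_\lambda^k=\sum_i\lambda_iT_i^k$. Fix a snapshot distribution $\pi$ on $\{0,\dots,\tau\}$. To isolate drift from sampling noise, we study the recursion

$$w_{s+1}=T^\tau_{\lambda_s}(w_s),\qquad \lambda_{s+1}=\Pi_\Lambda\big(\lambda_s+\beta\,v(w_s,\lambda_s)\big),\qquad v_i(w,\lambda):=\sum_{k=0}^\tau\pi_k\,f_i\big(T_\lambda^k(w)\big),\tag{2}$$

where $\Pi_\Lambda$ is the Euclidean projection. For $\pi$ uniform on $\{1,\dots,\tau\}$, this is Algorithm 1 of [2] with exact gradients, exact weighted averaging and the expected dual update. Our results hold for every $\pi$. Corollary 1 restores client sampling and random snapshots in the upper bound.

## 4 Convergence Analysis

**Technical challenge.** The standard route to a last-iterate bound goes through the distance to the solution. That distance can be of order $\eta\tau$, so this route gives only a first-order bound on $\Phi$. We instead bound the *speed* of the weights, which controls how far the largest loss exceeds the weighted mean. Drift can amplify this speed, so it must be offset by the progress that the weights make on the dual objective.

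**Assumption 1 (Regularity).** Each $f_i:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex, $\kappa=L/\mu$, and $\eta\tau L\le1/4$.

**Assumption 2 (Domain).** The initial model lies in a compact convex set $\mathcal W$ that every map $I-\eta\nabla f_i$ sends into itself.

Any ball about the origin of radius at least $\max_i\|\nabla f_i(0)\|/\mu$ has this invariance property. Under Assumption 2, the primal projection in [2] is inactive.

**Definition 1 (Gradient dissimilarity [2]).**
$$\Gamma:=\sup_{w\in\mathcal W,\ \lambda\in\Lambda,\ i}\ \sum_j\lambda_j\|\nabla f_i(w)-\nabla f_j(w)\|^2 .$$

We assume $\Gamma>0$ and measure errors in units of
$$\varepsilon:=\kappa L\eta^2\tau^2\Gamma .$$
Up to the factor $\kappa$, this is the drift term in the convex analysis of [2].

### 4.1 Upper bound

**Theorem 1.** Under Assumptions 1 and 2, there are $\gamma_0,K>0$, depending only on the losses, $\mathcal W$, $\eta$ and $\tau$, with the following property. For every $0<\gamma\le\gamma_0$, every initial point in $\mathcal W\times\Lambda$ and every $S\ge K/\gamma$, recursion (2) satisfies
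$$\Phi(w_S)-\Phi^*\le C\sqrt{N\log N}\;\varepsilon ,$$
where $C$ is an absolute constant. Moreover, $\limsup_{S}\Phi\big(\frac1S\sum_{s<S}w_s\big)-\Phi^*\le8\varepsilon$.

The proof is in Appendix A. The statement about the average is a routine regret bound, included for comparison. We have not optimized $\gamma_0$ or $K$: the theorem concerns the error floor, not the number of rounds needed to reach it.

**Corollary 1.** Run DRFA with exact local gradients, $m$ independent client draws from $\lambda_s$ per round, and a snapshot index drawn from $\pi$. Let the estimate of the loss vector be conditionally unbiased with bounded second moment. If $\gamma$ and $1/m$ are below instance-dependent thresholds, then $\mathbb E\,\Phi(w_S)-\Phi^*\le 2C\sqrt{N\log N}\,\varepsilon$ for all $S\ge K/\gamma$.

### 4.2 Lower bound

The factor $\sqrt N$ is a property of the algorithm.

**Theorem 2.** There is an absolute constant $c>0$ such that the following holds. Let $\tau\ge2$ and $\eta\tau\le1/8$, and let $N\ge40$ be a multiple of $8$. There are $N$ losses on $\mathbb R^3$ satisfying Assumptions 1 and 2 with $\mu=1/2$, $L=2$ and $\Gamma\le9$, such that for every $0<\gamma\le\eta/(16N)$, recursion (2) started from $w_0=0$ and uniform weights satisfies
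$$\limsup_{S\to\infty}\ \Phi(w_S)-\Phi^*\ \ge\ c\,\min\{\sqrt N\,\eta^2\tau^2,\ \eta\tau\}.$$
Neither $w_S$ nor $\lambda_S$ converges.

The proof is in Appendix B. Rescaling the model and the losses turns the bound into $\Omega(\min\{\sqrt N L\eta^2\tau^2\Gamma,\ \eta\tau\Gamma\})$. One instance serves for all small $\gamma$, so slowing the dual update does not help. Once $N$ reaches order $(L\eta\tau)^{-2}$, the first-order bias returns.

In the construction, large groups of clients exchange weight in a cycle of frequency about $N\alpha^2$ per unit of dual time $\beta s$. The model oscillates with amplitude about $\alpha$. One further client has a loss with slope about $\sqrt N\alpha$ along the oscillation, and its weight responds too slowly to protect it. The cycle is a special case of the following fact.

**Proposition 1.** Let $U$ be a polynomial vector field on $\mathbb R^n$. Suppose the solution of $\dot p=U(p)$, $p(0)=0$, satisfies $\|p(t)\|\le1/(8n)$ on $[0,T]$. Let $\tau\ge2$ and $\eta\tau\le1/8$, and let $N\ge40$ be a multiple of $4n$. For every sufficiently small $\theta>0$, there are $N$ losses on $\mathbb R^{n+1}$ with Hessians $I+O(\theta)$ and a linear map $Q$ such that, for all $0<\gamma\le\eta/(16N)$, recursion (2) started from $w_0=0$ and uniform weights satisfies
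$$\|Q\lambda_s-p(s\Delta)\|=O(\theta)\quad\text{whenever } s\Delta\le T,\qquad \Delta:=\frac{N\beta\theta^3\alpha^2}{2n}.$$
The implied constants depend only on $U$, $n$ and $T$.

Any bounded orbit of a polynomial system fits these hypotheses after translation and scaling.

## 5 DRFA-Prox: How Much Regularization Restores Convergence

With the regularizer $g(\lambda)=-\frac\rho2\|\lambda\|^2$, the dual step of DRFA-Prox [2] becomes

$$\lambda_{s+1}=\Pi_\Lambda\big(\lambda_s+\beta'\,(v(w_s,\lambda_s)-\rho\lambda_s)\big),\qquad\beta':=\frac{\beta}{1+\beta\rho}.\tag{3}$$

The objective is now strongly convex–strongly concave for every $\rho>0$. This is not enough for the algorithm to converge.

**Theorem 3.** Replace the dual step in (2) by (3).

(a) Under Assumptions 1 and 2, if $\rho>17N\varepsilon$, then for all sufficiently small $\gamma$ the iterates converge geometrically to a limit that does not depend on the initial point.

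(b) There is an absolute constant $c>0$ such that, for $N,\eta,\tau$ as in Theorem 2, some instance with $\mu=1/2$, $L=2$ and $\Gamma\le9$ has the following property. For all $0\le\rho\le cN\eta^2\tau^2$ and $0<\gamma\le\eta/(16N)$, the iterates started from $w_0=0$ and uniform weights do not converge.

The proof is in Appendix C. For bounded $\kappa$, the threshold is therefore $\Theta(NL\eta^2\tau^2\Gamma)$.

## 6 Conclusion

The dual update of DRFA makes the worst-client loss of the last iterate second order in the client drift, even when the model never settles. Compared with averaging, the last iterate loses a factor between $\sqrt N$ and $\sqrt{N\log N}$ in the worst case. We have not closed this logarithmic gap, and we do not know the optimal dependence on $\kappa$. Stochastic local gradients, small participation $m$ and entropic dual updates also remain open.

## A Proof of the Upper Bound (Theorem 1)

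### A.1 Preliminary

The notation $O_*(\cdot)$ hides constants that may depend on the losses, $\mathcal W$, $\eta$ and $\tau$, but not on $\gamma$, the round or the initial point. The letter $C$ denotes absolute constants. Set $b=\alpha L\sqrt\Gamma$, so that $\varepsilon=b^2/\mu$.

Each gradient step is a $(1-\eta\mu)$-contraction. Hence $T_\lambda^\tau$ is a contraction of $\mathcal W$ with factor
$$q=(1-\eta\mu)^\tau\le1-\tfrac78\alpha\mu .$$
Let $w(\lambda)$ be its fixed point, and define
$$u_k(\lambda)=T^k_\lambda(w(\lambda)),\qquad V(\lambda)=v(w(\lambda),\lambda),\qquad \Psi(\lambda)=\langle\lambda,V(\lambda)\rangle,\qquad\psi(\lambda)=\min_wF(w,\lambda).$$
The maps $w(\cdot)$, $u_k$, $v$ and $V$ are bounded and Lipschitz with constants $O_*(1)$. By the minimax theorem, $\max_\lambda\psi(\lambda)=\Phi^*$.

Along a trajectory, write
$$v_s=v(w_s,\lambda_s),\qquad h_s=\frac{\lambda_{s+1}-\lambda_s}{\beta},\qquad e_s=v_s-V(\lambda_s),\qquad P_s=\Phi^*+2\varepsilon-\Psi(\lambda_s).$$
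We have $\|h_s\|\le\|v_s\|=O_*(1)$, and therefore
$$\|w_{s+1}-w(\lambda_{s+1})\|\le q\|w_s-w(\lambda_s)\|+O_*(\beta).$$
For $\beta\le1/2$ there is thus an $s_0=O_*(\log(1/\beta))$ with

$$\|w_s-w(\lambda_s)\|=O_*(\beta),\qquad\|e_s\|=O_*(\beta)\qquad(s\ge s_0).\tag{4}$$

Finally, the projection is characterized by

$$\langle v_s-h_s,\ \lambda-\lambda_{s+1}\rangle\le0\qquad\text{for all }\lambda\in\Lambda.\tag{5}$$

### A.2 Overview of the Proof

Lemma 1 and (5) bound the excess loss by $\sqrt2\|h_s\|+O(\varepsilon)$. Lemma 2 shows that $\|h_s\|^2$ grows at relative rate at most $O(N\varepsilon)$, and that it dissipates whenever the model moves. Lemma 3 combines the speed with the dual suboptimality $P_s$ so that the growth cancels. As a result, $\|h_s\|^2$ is at most of order $N\varepsilon$ times a recent average of $\varepsilon+P_s$. Lemma 4 bounds that average by $O(\varepsilon\log N)$.

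### A.3 Proof of Technical Lemmas

**Lemma 1 (Drift at fixed weights).** Fix $\lambda$, and put $w=w(\lambda)$, $u_k=u_k(\lambda)$ and $g_i=\nabla f_i(w)$. For all $i$ and $0\le k\le\tau$:

(i) $\|T_i^kw-w+k\eta g_i\|\le k\eta b$.

(ii) $\|\nabla f_i(u_k)-g_i\|\le b/2$ and $\|\nabla_wF(u_k,\lambda)\|\le3b/2$.

(iii) $\Psi(\lambda)\le\psi(\lambda)+2\varepsilon$ and $f_i(w)\le V_i(\lambda)+4\varepsilon$.

In particular, $P_s\ge0$.

*Proof.* Gradient steps are nonexpansive, so successive local steps do not get longer and $\|T_i^jw-w\|\le j\eta\|g_i\|$. Smoothness gives
$$\|T_i^kw-w+k\eta g_i\|\le\eta\sum_{j<k}Lj\eta\|g_i\|\le k\eta\,\frac{\alpha L}{2}\|g_i\| .$$
Average this at $k=\tau$ and use $T_\lambda^\tau w=w$. We obtain $\|\sum_j\lambda_jg_j\|\le\frac{\alpha L}2\max_i\|g_i\|$. Also $\|g_i-\sum_j\lambda_jg_j\|\le\sqrt\Gamma$ by Jensen's inequality. Hence $\max_i\|g_i\|\le2\sqrt\Gamma$, which proves (i) and shows $\|\sum_j\lambda_jg_j\|\le b$.

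Averaging (i) now gives $\|u_k-w\|\le2\alpha b$. Since $\alpha L\le1/4$, (ii) follows.

By strong convexity, $F(u_k,\lambda)\le\psi(\lambda)+(3b/2)^2/(2\mu)\le\psi(\lambda)+2\varepsilon$. By convexity, $f_i(w)-f_i(u_k)\le2\sqrt\Gamma\cdot2\alpha b=4b^2/L\le4\varepsilon$. Averaging over $\pi$ proves (iii). ∎

**Lemma 2 (Near-monotonicity with dissipation).** For $\lambda,\lambda'\in\Lambda$ and $\zeta=\lambda'-\lambda$, there is a number $D\ge0$ such that

$$\langle\zeta,V(\lambda')-V(\lambda)\rangle\le-\frac D4+17N\varepsilon\|\zeta\|^2+O_*(\|\zeta\|^3),\tag{6}$$

$$\langle\lambda,V(\lambda')-V(\lambda)\rangle\ge-3\sqrt{\varepsilon D}-\sqrt N\varepsilon\|\zeta\| .\tag{7}$$

*Proof.* Use the notation of Lemma 1, with primes for $\lambda'$. Put
$$x=w'-w,\qquad x_k=u_k'-u_k,\qquad\omega=b\|\zeta\|_1,$$
$$R_k=x-(T^k_{\lambda'}w'-T^k_{\lambda'}w),\qquad A=R_\tau/\alpha,\qquad D=\langle A,x\rangle .$$
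The contraction property gives $D\ge\frac78\mu\|x\|^2$.

We first bound $R_k$. Run one client from both $w$ and $w'$. Let $d_j$ be the difference of its two iterates after $j$ steps, and let $\delta_j$ be the difference of the gradients there. Cocoercivity gives $\|d_{j+1}\|^2\le\|d_j\|^2-(\eta/L)\|\delta_j\|^2$, so
$$\|x-d_k\|^2\le\tau\eta^2\sum_{j<\tau}\|\delta_j\|^2\le\alpha L\big(\|x\|^2-\|d_\tau\|^2\big)\le2\alpha L\langle x,x-d_\tau\rangle .$$
Averaging with weights $\lambda'$ yields

$$\max\{\|R_k\|,\ \alpha\|A\|\}\le\alpha\sqrt{2LD}\le\tfrac{\sqrt2}{4}\sqrt{D/\mu}.\tag{8}$$

Write $[t]$ for any vector of norm at most $t$. Since $\sum_i\zeta_i=0$, Lemma 1(i) gives
$$x_k=x-R_k-k\eta\sum_i\zeta_ig_i+[\alpha\omega].$$
At $k=\tau$ we have $x_\tau=x$, so $\sum_i\zeta_ig_i=-A+[\omega]$. Together with Lemma 1(ii), this gives
$$x_k=x-R_k+k\eta A+[2\alpha\omega],\qquad\sum_i\zeta_i\nabla f_i(u_k)=-A+[3\omega/2].$$
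By (8) and $\alpha L\le1/4$,
$$\|x_k\|\le2\sqrt{D/\mu}+\frac{\omega}{2\mu},\qquad -\langle A,x_k\rangle\le-D+2\alpha LD+2\alpha\omega\|A\|\le-\frac D2+\omega\sqrt{D/\mu}.$$
Consequently,
$$\Big\langle\sum_i\zeta_i\nabla f_i(u_k),\,x_k\Big\rangle\le-\frac D2+4\omega\sqrt{D/\mu}+\frac{\omega^2}\mu\le-\frac D4+\frac{17\omega^2}\mu .$$
The left side differs from $\sum_i\zeta_i(f_i(u_k')-f_i(u_k))$ by at most $\frac L2\|\zeta\|_1\|x_k\|^2=O_*(\|\zeta\|^3)$. Since $\omega^2/\mu\le N\varepsilon\|\zeta\|^2$, averaging over $\pi$ proves (6).

For (7), convexity and Lemma 1(ii) give
$$F(u_k',\lambda)-F(u_k,\lambda)\ge-\tfrac32b\|x_k\|\ge-3\sqrt{\varepsilon D}-b\omega/\mu .$$
Use $b\omega/\mu\le\sqrt N\varepsilon\|\zeta\|$ and average over $\pi$. ∎

**Lemma 3 (Energy).** Let $H_s=\|h_s\|^2-2\langle h_s,e_s\rangle+36N\varepsilon P_s$. For $s\ge s_0$,
$$H_{s+1}\le(1-\beta N\varepsilon)H_s+C\beta N^2\varepsilon^2(\varepsilon+P_s)+O_*(\beta^2).$$

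*Proof.* Put
$$E_s=\|h_s\|^2-2\langle h_s,e_s\rangle,\qquad\delta h=h_{s+1}-h_s,\qquad\delta V=V(\lambda_{s+1})-V(\lambda_s).$$
Add (5) at round $s$ with $\lambda=\lambda_{s+2}$ to (5) at round $s+1$ with $\lambda=\lambda_{s+1}$. This gives $\langle\delta h,h_{s+1}\rangle\le\langle v_{s+1}-v_s,h_{s+1}\rangle$, that is,
$$\|h_{s+1}\|^2-\|h_s\|^2+\|\delta h\|^2\le2\langle\delta V+e_{s+1}-e_s,\ h_{s+1}\rangle .$$
Rearranging,
$$E_{s+1}-E_s\le2\langle\delta V,h_s\rangle+2\langle\delta V-e_s,\delta h\rangle-\|\delta h\|^2\le2\langle\delta V,h_s\rangle+\|\delta V-e_s\|^2 .$$
The last term is $O_*(\beta^2)$ by (4). Apply Lemma 2 with $\zeta=\beta h_s$ and write $D=\beta^2D_s$. By (6),
$$E_{s+1}-E_s\le\beta\big(-D_s/2+34N\varepsilon\|h_s\|^2\big)+O_*(\beta^2).$$

Next, (5) with $\lambda=\lambda_s$ gives $\langle v_s,h_s\rangle\ge\|h_s\|^2$. We also have
$$\Psi(\lambda_{s+1})-\Psi(\lambda_s)=\beta\langle v_s,h_s\rangle+\langle\lambda_s,\delta V\rangle+O_*(\beta^2).$$
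Hence, by (7),
$$P_{s+1}-P_s\le\beta\big(-\|h_s\|^2+3\sqrt{\varepsilon D_s}+\sqrt N\varepsilon\|h_s\|\big)+O_*(\beta^2).$$

Combine the two bounds using
$$108N\varepsilon\sqrt{\varepsilon D_s}\le D_s/2+CN^2\varepsilon^3,\qquad36\sqrt N\varepsilon\|h_s\|\le\|h_s\|^2+CN\varepsilon^2 .$$
The result is
$$H_{s+1}-H_s\le\beta N\varepsilon\big(-\|h_s\|^2+CN\varepsilon^2\big)+O_*(\beta^2).$$
Substituting $\|h_s\|^2=H_s-36N\varepsilon P_s+O_*(\beta)$ finishes the proof. ∎

**Lemma 4 (Dual suboptimality on short windows).** Let $k=\lceil1/(\beta N\varepsilon)\rceil$. For sufficiently small $\beta$ and every $S\ge s_0+Nk$,
$$\frac1k\sum_{s=S-k}^{S-1}P_s\le(7+3\ln N)\,\varepsilon .$$

*Proof.* The projection is nonexpansive, so for any $\lambda\in\Lambda$,
$$\|\lambda_{s+1}-\lambda\|^2\le\|\lambda_s-\lambda\|^2-2\beta\langle v_s,\lambda-\lambda_s\rangle+O_*(\beta^2).$$
Sum this and use (4). For small $\beta$ and $l\le S-s_0$,

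$$\frac1l\sum_{s=S-l}^{S-1}\big(\langle\lambda,V(\lambda_s)\rangle-\Psi(\lambda_s)\big)\le\frac{\|\lambda-\lambda_{S-l}\|^2}{2\beta l}+\varepsilon .\tag{9}$$

Note that $\langle\lambda,V(\lambda_s)\rangle\ge\psi(\lambda)$. Let $\bar P_l$ be the mean of $P_{S-l},\dots,P_{S-1}$.

Taking $\lambda$ to be a maximizer of $\psi$ gives $\bar P_{Nk}\le1/(\beta Nk)+3\varepsilon\le4\varepsilon$.

Taking $\lambda=\lambda_{S-l}$ and using Lemma 1(iii) gives $\bar P_l\le P_{S-l}+3\varepsilon$. As in [14], it follows that
$$(l-1)\bar P_{l-1}=l\bar P_l-P_{S-l}\le(l-1)\bar P_l+3\varepsilon .$$
Therefore $\bar P_k\le4\varepsilon+3\varepsilon\sum_{l=k}^{Nk-1}1/l\le(7+3\ln N)\varepsilon$. ∎

### A.4 Proof of Theorem 1

Assume $\beta N\varepsilon\le1$. Then $(1-\beta N\varepsilon)^k\le\exp(-1)$ and $\beta N\varepsilon k\le2$. For $S\ge s_0+(N+J)k$, unroll Lemma 3 over the last $J$ blocks of $k$ rounds and apply Lemma 4 to each block:
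$$H_S\le O_*(\exp(-J))+CN\varepsilon^2\log N+O_*(\beta).$$
Choose $J=O_*(1)$ large and then $\beta$ small. Since $P_S\ge0$, we get $\|h_S\|\le C\sqrt{N\log N}\,\varepsilon$. The condition on $S$ holds once $S\ge K/\gamma$, for some $K=O_*(1)$.

Applying (5) at the vertices of $\Lambda$ gives $\max_iv_{S,i}-\langle v_S,\lambda_{S+1}\rangle\le\sqrt2\|h_S\|$. By (4) and Lemma 1(iii),
$$\Phi(w_S)\le\Psi(\lambda_S)+\sqrt2\|h_S\|+4\varepsilon+O_*(\beta)\le\Phi^*+\sqrt2\|h_S\|+6\varepsilon+O_*(\beta).$$
This proves the first claim.

For the second, apply (9) at vertex $i$ with $l=S-s_0$. The long-run mean of $V_i(\lambda_s)$ is then at most $\Phi^*+3\varepsilon$. So the long-run mean of $f_i(w_s)$ is at most $\Phi^*+7\varepsilon+O_*(\beta)$, and convexity completes the proof. ∎

### A.5 Proof of Corollary 1

The random iterates stay in $\mathcal W\times\Lambda$. Start a copy $(\tilde w,\tilde\lambda)$ of (2) from the random state at round $S-\lceil K/\gamma\rceil$. Theorem 1 applies to $\tilde w_S$.

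Let $X_s=\mathbb E\|\lambda_s-\tilde\lambda_s\|^2$ and $Y_s=\mathbb E\|w_s-\tilde w_s\|^2$. The empirical client weights $\hat\lambda_s$ satisfy $\mathbb E\|\hat\lambda_s-\lambda_s\|^2\le1/m$. Given the past and $\hat\lambda_s$, the loss estimate has mean $v(w_s,\hat\lambda_s)$. Contraction of the primal map and nonexpansiveness of the projection give
$$Y_{s+1}\le qY_s+O_*(X_s+1/m),\qquad X_{s+1}\le X_s+O_*\big(\beta(X_s+Y_s+1/m+\beta)\big).$$
Here the constants also depend on the second-moment bound.

The first inequality gives $Y_s=O_*(\max_{j\le s}X_j+1/m)$. Insert this into the second and apply Gronwall's inequality over $O_*(1/\beta)$ rounds. We obtain $Y_S=O_*(\beta+1/m)$. Since $\Phi$ is Lipschitz on $\mathcal W$, the claim follows. ∎

## B Proof of the Lower Bound (Theorem 2 and Proposition 1)

### B.1 Preliminary

Fix a polynomial field $U$ on $\mathbb R^n$. In this appendix, $O(\cdot)$ hides constants depending only on $U$ and $n$, and $\theta$ is small in terms of these. We assume $\alpha\le1/8$ and $N\beta\le\alpha/16$, the latter being the condition $\gamma\le\eta/(16N)$.

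Put $r=1-\eta$ and, for $0\le k\le\tau$,
$$c_k=\eta\sum_{l<k}r^{k-1-l}(1-r^l),\qquad a=\frac{c_\tau}{\alpha(1-r^\tau)},\qquad a_k=r^ka+\frac{c_k}\alpha,\qquad\bar a=\sum_k\pi_ka_k .$$
We have $r^k\ge7/8$ and $\frac78k\eta\le1-r^k\le k\eta$. Hence $c_k\le\alpha^2/2$. Because $\tau\ge2$, we also have $c_\tau\ge\alpha^2/6$. It follows that $a\in[1/6,4/7]$, $a_k\in[1/7,1]$ and $a_\tau=a$.

Let $U^{(l)}$ be the homogeneous part of $U$ of degree $l$. Let $\chi$ be a fixed smooth, compactly supported function equal to $1$ on the unit ball. Define
$$\varphi=\chi\sum_l\frac{U^{(l)}}{\sum_k\pi_ka_k^l}.$$
Then $\varphi$ and its first two derivatives are $O(1)$, and

$$\sum_k\pi_k\,\varphi(a_kp)=U(p)\qquad\text{for }\|p\|\le1.\tag{10}$$

**The instance.** Write $w=(y,x)\in\mathbb R\times\mathbb R^n$ and $z=x/(\theta\alpha)$. Fix $\sigma\in[0,1/\alpha]$.

| Clients | Number | Loss |
|---|---|---|
| group $(j,\pm)$, for each $j\le n$ and each sign | $N/(4n)$ | $\frac12\Vert w\Vert^2-y\pm\big(\theta^3\alpha^2\varphi_j(z)-\theta yx_j\big)$ |
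| anchors | $N/2-1$ | $\frac12\Vert w\Vert^2+y$ |
| probe | $1$ | $\frac12\Vert w\Vert^2+y+\sigma\theta^3\alpha^2z_1$ |

All Hessians are $I+O(\theta)$. For small $\theta$ we may take $\mu=1/2$ and $L=2$, and let $\mathcal W$ be the ball of radius $4$. On this ball the gradients differ by at most $2+O(\theta)$, so $\Gamma\le9$.

We use the following coordinates for the weights.

- $p_j$ is the total weight of group $(j,+)$ minus that of group $(j,-)$. This defines $p=Q\lambda$.
- $(1+\xi)/2$ is the total weight of all the groups.
- $\nu$ is the weight of the probe, and $\tilde\nu$ is $\nu$ minus the weight of one anchor.

Initially $y,z,p,\xi,\tilde\nu$ are all zero. Identical clients always have equal weights.

### B.2 Overview of the Proof

The dual update balances the groups against the anchors and keeps $y$ close to $0$. The term $\theta yx_j$ is then almost invisible in the reported losses. During local training, however, a group client moves to $y\approx\alpha$, where that term pushes $x_j$. Thus drift writes the weights into the model, giving $z\approx ap$, and the terms $\varphi_j$ feed the chosen field back into the weights. For Theorem 2 we choose a limit cycle on which the probe's extra loss is negative on average but positive part of the time.

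### B.3 Proof of Technical Lemmas

**Lemma 5 (Reduced dynamics).** Suppose that at all rounds up to $s$,

$$\|p\|\le\frac1{4n},\qquad\nu\le\frac14,\qquad\sigma\nu\le1.\tag{11}$$

Then $z=ap+O(\theta)$ at all rounds up to $s+1$. Moreover, writing $+$ for the next round, at all rounds up to $s$ we have

$$p^+=p+\Delta\big(U(p)+O(\theta)\big),\qquad\tilde\nu^+\le\max\Big\{0,\ \tilde\nu+\frac{2n\sigma}N\,\Delta\big(\bar ap_1+O(\theta)\big)\Big\}.\tag{12}$$

*Proof.* Put $B=16\theta^2\alpha$. We show by induction that

$$|\xi|\le2B,\qquad|y-\xi|\le B,\qquad\|z-ap\|\le B_1\theta,\tag{13}$$

and that each pair of groups $(j,\pm)$ has total weight $(1+\xi)/(2n)$. The constant $B_1=O(1)$ is chosen in Step 3. For small $\theta$, (11) and (13) imply $\|z\|\le1$.

*Step 1: local steps.* One step of a client in group $(j,\pm)$ is
$$y\leftarrow ry+\eta\pm\eta\theta^2\alpha z_j,\qquad z\leftarrow rz\pm\frac\eta\alpha\,y\,\mathbf e_j\mp\eta\theta\nabla\varphi_j(z),$$
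where $\mathbf e_j$ is the $j$th basis vector. By induction on the step, the local values of $|y|$ and $\|z\|$ stay below $2\alpha$ and $2$. After $k$ steps, the client's first coordinate is therefore within $2\theta^2\alpha^2=\alpha B/8$ of $r^ky+1-r^k$. In particular it equals $1-r^k+O(\theta^2\alpha)$. Its $z$-coordinate is then $r^kz\pm(c_k/\alpha)\mathbf e_j+O(\theta\alpha)$.

An anchor reaches $(r^ky-(1-r^k),\ r^kz)$ in the coordinates $(y,z)$. The probe reaches the same point, except for a shift in $z$ of norm at most $\sigma\theta\alpha$. Since $\sigma\nu\le1$, the averaged snapshot $(y^{(k)},z^{(k)})$ satisfies

$$\big|y^{(k)}-\xi-r^k(y-\xi)\big|\le\frac{\alpha B}8,\qquad z^{(k)}-a_kp=r^k(z-ap)+O(\theta\alpha).\tag{14}$$

The constant here does not depend on $B_1$. Let $\bar y$ and $\bar z$ be the $\pi$-averages of the snapshots. Then $|\bar y-\xi|\le1.1B$, $|\bar y|\le3.1B$ and $\|\bar z\|\le2$.

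*Step 2: dual step.* First project onto the larger set defined by $\sum_i\lambda_i=1$ and $\nu\ge0$. Step 3 checks that the result lies in $\Lambda$, in which case it is the true projection.

Subtract the common term $\frac12\|w\|^2$ from all reported losses, which does not change the projection. For some multiplier $t$, every client other than the probe changes its weight by $\beta(v_i-t)$. The probe changes its weight by
$$\nu^+-\nu=\max\{-\nu,\ \beta(\bar y+\sigma\theta^3\alpha^2\bar z_1-t)\}.$$
The changes sum to zero, so $(N-1)t=-\bar y+(\nu^+-\nu)/\beta$. Hence
$$(N-2)|t|\le2|\bar y|+2\sigma\theta^3\alpha^2 .$$
Since $N\ge40$ and $\sigma\le1/\alpha$, this gives $|t|\le B/2$.

Every pair of groups has mean signal $-\bar y$. So the pairs keep equal total weights, and

$$\xi^+=\xi-N\beta(\bar y+t).\tag{15}$$

Subtracting the updates within a pair gives

$$p_j^+-p_j=\Delta\sum_k\pi_k\Big(\varphi_j(z^{(k)})-\frac{y^{(k)}z_j^{(k)}}{\theta\alpha}\Big)=\Delta\Big(\sum_k\pi_k\varphi_j(z^{(k)})+O(\theta)\Big).\tag{16}$$

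*Step 3: invariance.* We have $|\bar y+t-\xi|\le2B$. So (15) gives $|\xi^+|\le2B$ and $|\xi^+-\xi|\le4N\beta B\le\alpha B/4$. By (14) at $k=\tau$,
$$|y^+-\xi^+|\le\big(1-\tfrac78\alpha\big)B+\tfrac18\alpha B+\tfrac14\alpha B\le B .$$
By (16), $\|p^+-p\|=O(\Delta)=O(\theta\alpha)$. Hence
$$\|z^+-ap^+\|\le\big(1-\tfrac78\alpha\big)\|z-ap\|+O(\theta\alpha),$$
with a constant independent of $B_1$. A large enough $B_1=O(1)$ therefore preserves (13).

The new group weights are $(1+\xi^+)/(4n)\pm p_j^+/2$. The new total anchor weight is $(1-\xi^+)/2-\nu^+$, where $\nu^+\le\nu+O(\theta)$. By (11), all of these are positive for small $\theta$. This validates Step 2 and closes the induction.

*Step 4: conclusion.* By (13) and (14), $z^{(k)}=a_kp+O(\theta)$. Then (10) and (16) give the first part of (12). If $\nu^+=0$, then $\tilde\nu^+\le0$. Otherwise $\tilde\nu^+=\tilde\nu+\beta\sigma\theta^3\alpha^2\bar z_1$. This gives the second part. ∎

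### B.4 Proof of Proposition 1

Take $\sigma=0$. Then (12) gives $\tilde\nu\le0$, so $\nu\le3/N\le1/4$. The first part of (12) is an Euler scheme with step $\Delta=O(\theta)$ and perturbation $O(\theta)$. By the discrete Gronwall inequality, it stays within $O(\theta)$ of the exact solution up to time $T$, with a constant that now also depends on $T$. For small $\theta$ this preserves (11), so the argument applies inductively. ∎

### B.5 Proof of Theorem 2

Let $n=2$ and identify $\mathbb R^2$ with $\mathbb C$. Put $Z=16p+\frac12$, and choose $U$ so that the differential equation becomes
$$\dot Z=(1+\mathrm i-|Z|^2)Z .$$
Let $\sigma=c_0\min\{\sqrt N,1/\alpha\}$, where $c_0\le1$ is a small absolute constant chosen below. All implied constants are now absolute and independent of $c_0$. We fix $\theta$ to be a sufficiently small absolute constant.

**The cycle.** While (11) holds and $|Z|\ge1/2$, Lemma 5 gives
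$$\ln|Z^+|-\ln|Z|=\Delta\big(1-|Z|^2+O(\theta)\big),\qquad\arg Z^+-\arg Z=\Delta\big(1+O(\theta)\big).$$
Initially $Z=1/2$. The modulus increases at a rate bounded below when it is at most $0.9$, and it decreases when it is at least $1.1$. So $|Z|$ stays in $[1/2,9/8]$, and it lies in $[7/8,9/8]$ once $s\Delta$ exceeds an absolute constant. In particular, the condition $\|p\|\le1/8$ in (11) is preserved.

**The probe keeps a small weight.** The increment of $\sin\arg Z$ is $\Delta(\cos\arg Z+O(\theta))$. Over any $l$ consecutive rounds, therefore,
$$\sum\Delta\operatorname{Re}Z\le\sum\Delta\cos\arg Z+\sum\Delta\,\big||Z|-1\big|\le O(1)+\big(\tfrac18+O(\theta)\big)l\Delta .$$
Since $p_1=(\operatorname{Re}Z-\frac12)/16$ and $\bar a\ge1/7$, every such sum of $\Delta(\bar ap_1+O(\theta))$ is at most $O(1)$. The second part of (12) then gives $\tilde\nu\le O(\sigma/N)$.

An anchor has weight at most $3/N$, so $\nu\le(O(\sigma)+3)/N$. Because $\sigma\le c_0\sqrt N$, a small $c_0$ ensures $\nu\le1/4$ and $\sigma\nu\le1$. By induction, (11) holds at every round.

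Thus $Z$ rotates forever. Since $z=ap+O(\theta)$, neither the weights nor the model converge.

**The excess loss.** Infinitely often, $\arg Z$ is within $O(\Delta)$ of a multiple of $2\pi$ while $|Z|\ge7/8$. At these rounds $p_1\ge1/64$, and so $z_1\ge1/400$. Averaging the losses of three clients gives
$$\Phi(w)\ge\tfrac12f_{\rm probe}(w)+\tfrac14f_{1,+}(w)+\tfrac14f_{1,-}(w)\ge\tfrac12\theta^2\alpha^2z_1^2+\tfrac12\sigma\theta^3\alpha^2z_1 .$$
On the other hand, $\Phi^*\le\Phi(0)=O(\theta^3\alpha^2)$. For small $\theta$ this is less than the first term on the right. Hence, infinitely often,
$$\Phi(w_S)-\Phi^*\ge\frac{\sigma\theta^3\alpha^2}{800}=\frac{c_0\theta^3}{800}\min\{\sqrt N\alpha^2,\ \alpha\}.\qquad∎$$

## C Proof of the Regularization Threshold (Theorem 3)

### C.1 Convergence above the threshold

In this part $O_*(\cdot)$ may also depend on $\rho$. Divide the segment from $\lambda$ to $\lambda'$ into $J$ equal pieces. Apply (6) to each piece, sum, multiply by $J$ and let $J\to\infty$. The cubic remainders vanish, leaving
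$$\langle\lambda'-\lambda,\ V(\lambda')-V(\lambda)\rangle\le17N\varepsilon\|\lambda'-\lambda\|^2 .$$
Put $\tilde V(\lambda)=V(\lambda)-\rho\lambda$. Then $-\tilde V$ is strongly monotone with modulus $\rho'=\rho-17N\varepsilon>0$. By Brouwer's theorem applied to $\lambda\mapsto\Pi_\Lambda(\lambda+\tilde V(\lambda))$, there is a point $\lambda^\circ$ at which $\tilde V(\lambda^\circ)$ lies in the normal cone of $\Lambda$.

Set
$$X_s=\|\lambda_s-\lambda^\circ\|^2,\qquad Y_s=\|w_s-w(\lambda_s)\|^2,\qquad\zeta_s=\lambda_{s+1}-\lambda_s .$$
Monotonicity of the normal cone, applied at $\lambda_{s+1}$ and $\lambda^\circ$, gives
$$X_{s+1}-X_s+\|\zeta_s\|^2\le2\beta'\big\langle\tilde V(\lambda_s)-\tilde V(\lambda^\circ)+e_s,\ \lambda_s-\lambda^\circ+\zeta_s\big\rangle .$$
We have $\|e_s\|^2=O_*(Y_s)$ and $\sqrt{Y_{s+1}}\le q\sqrt{Y_s}+O_*(\|\zeta_s\|)$. By Young's inequality, there is a $K_1=O_*(1)$ such that for small $\beta'$,
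$$X_{s+1}\le(1-\beta'\rho')X_s+K_1\beta'Y_s-\tfrac12\|\zeta_s\|^2,\qquad Y_{s+1}\le qY_s+K_1\|\zeta_s\|^2 .$$
Hence $X_s+Y_s/(2K_1)$ contracts by the factor $\max\{1-\beta'\rho',\ q+2K_1^2\beta'\}$. This factor is less than $1$ for small $\gamma$, so the iterates converge geometrically to $(w(\lambda^\circ),\lambda^\circ)$. ∎

### C.2 Cycling below the threshold

Use the instance of Section B.5 with $\sigma=0$, so that the probe is an ordinary anchor. Let $\rho\le\theta^4N\alpha^2$. The update (3) is the dual step of (2) with $\beta'\le\beta$ in place of $\beta$, and with $-\rho(\lambda_i-1/N)$ added to the signals. These extra terms sum to zero.

Repeat the proof of Lemma 5, now projecting onto the hyperplane $\sum_i\lambda_i=1$ in Step 2. The multiplier is zero, and there are two other changes.

- In (15), $t$ is replaced by $\rho\xi/N$, which is again at most $B/2$ in absolute value.
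- In (16), the term $-\beta'\rho p_j=\Delta\cdot O(\theta)$ is added, where $\Delta$ is now defined with $\beta'$.

Steps 3 and 4 are unchanged, so (13) and the first part of (12) still hold. As in Section B.5, $Z$ rotates forever. This proves part (b) with $c=\theta^4$. ∎
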